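# Sharp Bounds on the Size of Sufficient Partitions for Two-stage Stochastic Programs with Fixed Recourse and a Mixed-integer Convex First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aggregating the scenarios of a two-stage stochastic program along a partition gives a relaxation. The partition is completely sufficient if the optimal value does not change. For a continuous polyhedral first stage, it is known that such a partition exists with size independent of the number of scenarios. We determine the worst-case size when the first stage has $p$ integer variables, $q$ continuous variables and arbitrary convex constraints. The second stage is a linear program with a fixed matrix and a fixed cost vector, whose dual polyhedron has $V\ge 2$ vertices. We prove that $V^{2^p}+2^pq$ components always suffice, and that this number is needed for every such second stage when $p+q+1\ge 2^p$. Under relatively complete recourse, we give an exact geometric formula for the worst case for all $p$ and $q$. For a fixed second stage, $p\to\infty$ and $n_1=p+q=o(2^p)$, the worst case is $(2^p/n_1)^{(r+o(1))n_1}$, where $r$ is the affine dimension of the set of dual vertices. A fixed technology matrix gives a much smaller bound, which is attained for joint simple recourse.

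## 1 Introduction

We ask how many aggregated scenarios are needed to reproduce the optimal value of the stochastic program

$$z^*=\inf_{x\in X}F(x),\qquad F(x):=c^\top x+\sum_{k\in N}\varphi(h^k-T^kx). \tag{1}$$

Here $N$ is a finite set of scenarios, $T^k\in\mathbb R^{m_2\times n_1}$, $h^k\in\mathbb R^{m_2}$, and

$$\varphi(\xi):=\min_{y\in\mathbb R^{n_2}_+}\{d^\top y\mid Wy\ge \xi\}=\sup_{\lambda\in D}\xi^\top\lambda,\qquad D:=\{\lambda\in\mathbb R^{m_2}_+\mid W^\top\lambda\le d\}. \tag{2}$$

The first-stage set is

$$X=C\cap(\mathbb Z^p\times\mathbb R^q)\neq\emptyset,\qquad n_1=p+q,$$

where $C$ is any convex set. We write $x=(u,w)$, with $u$ the integer part.

Let $E$ be the vertex set of $D$, let $V:=|E|$, and let $r$ be the dimension of the affine hull of $E$. We assume throughout that $V\ge2$. (If $V=1$, then $\varphi$ is linear on its domain.) The function $\varphi$ takes values in $\mathbb R\cup\{+\infty\}$ and is polyhedral, sublinear, lower semicontinuous and nondecreasing. The problem has *relatively complete recourse* if $F$ is finite on $X$. We assume this only where stated. *Joint simple recourse* is the case $\varphi(\xi)=\max\{0,\xi_1,\dots,\xi_{m_2}\}$, in which $V=m_2+1$ and $r=m_2$.

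For a partition $\mathcal N$ of $N$ into nonempty components, the partition-based master problem is

$$z_{\mathcal N}=\inf_{x\in X}F_{\mathcal N}(x),\qquad F_{\mathcal N}(x):=c^\top x+\sum_{P\in\mathcal N}\varphi\Big(\sum_{k\in P}(h^k-T^kx)\Big). \tag{3}$$

Since $\varphi$ is subadditive, splitting components cannot decrease $F_{\mathcal N}$. In particular $F_{\mathcal N}\le F$.

**Definition 1** ([14]) *A partition $\mathcal N$ is* completely sufficient *if $z_{\mathcal N}=z^*$.*

Song and Luedtke [14] introduced the adaptive use of (3) for programs with fixed recourse, building on [4, 8]. For joint simple recourse and $X=\{x\ge0\mid Ax=b\}$ with $m_1$ independent equations, they proved that some completely sufficient partition has at most

$$n_1-m_1+m_2+1 \tag{4}$$

components [14, Proposition 4]. They showed tightness for $m_2=1$ and $m_1=0$. They also anticipated an extension to convex $X$ under technical assumptions. The extension to general fixed recourse, with $m_2+1$ replaced by $V$, is due to van Ackooij, de Oliveira and Song [15], and again concerns linear programs.

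Later work developed the method in other directions. Pay and Song [11] give partition-based algorithms for integer first stages. Ramirez-Pico and Moreno [12] treat general distributions and construct a finite partition that is exact at a given optimal solution. Forcier and Leclère [9] characterize exactness at a given point through the normal fan of $D$. Exactness at one point does not imply complete sufficiency, since (3) may have a smaller value elsewhere. Kothari, Luedtke and Marshall [10] aggregate the constraints of a column generation master problem, which is a different relaxation. We know of no earlier determination of the worst-case partition size in the presence of integer variables.

We answer three questions. The first is whether (4) extends to mixed-integer convex sets. Theorem 1 shows that

$$V^{2^p}+2^pq \tag{5}$$

components suffice. It needs no boundedness, closedness, constraint qualification or relatively complete recourse. The theorem replaces $q$ by a dimension $s\le q$, so its case $p=0$ contains the bounds of [14, 15] and proves the anticipated convex extension. For a fixed technology matrix it gives a bound that does not depend on $q$. For example, (4) can then be replaced by $\min\{n_1-m_1,m_2\}+m_2+1$.

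The second question is what the true worst case is. Theorem 2 gives an exact formula for every $W,d,p,q$ under relatively complete recourse. It implies that (5) is attained whenever $n_1+1\ge2^p$, so the double exponential cannot be avoided. Theorem 3 evaluates the formula asymptotically for fixed $(W,d)$ and $n_1=o(2^p)$. For a pure integer first stage the answer is $2^{(r+o(1))p^2}$. Theorem 4 shows that, for joint simple recourse with fixed technology, the worst case over all $q$ is exactly $\binom{2^p+m_2}{m_2}+2^pm_2$.

The third question is whether an adaptive algorithm can keep its partitions small when there are integer variables. We show that it can, in principle, when $C$ is a polytope and recourse is relatively complete.

Our upper bound draws on the optimality certificates for mixed-integer convex minimization of Baes, Oertel and Weismantel [2] and Basu et al. [3]. The idea of certifying optimality at $2^p$ points, and of choosing such points one after another, comes from that work. Under relatively complete recourse, applying the mixed-integer Helly theorem [1] to Benders cuts already gives the crude bound $V^{2^p(q+1)}$. This is exponential in $q$ even for $p=0$. Our contribution is the sharp count and the instances that attain it.

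Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 discusses merging, and Section 5 treats expected value constraints.

## 2 Existence of a small completely sufficient partition

For $u\in\mathbb Z^p$, the *slice* $X_u$ is the set of points of $X$ with integer part $u$. Each slice is convex. Let

$$s:=\max_{u:\,X_u\ne\emptyset}\ \dim\{(T^kx)_{k\in N}\mid x\in X_u\}.$$

Then $s$ is at most the largest dimension of a slice, so $s\le q$. If $T^k=T$ for all $k$ (fixed technology), then also $s\le m_2$.

### 2.1 Patterns of dual solutions

Let $D(\xi)$ be the set of maximizers in (2). For $v\in E$, let $R_v:=\{\xi\mid D(\xi)=\{v\}\}$. Scenario $k$ is *regular at $x$* if its *residual* $h^k-T^kx$ belongs to some $R_v$, and *irregular at $x$* otherwise. An edge of $D$ is a one-dimensional face, bounded or not.

**Lemma 1**

*(a) The sets $R_v$ are nonempty, open, pairwise disjoint convex cones, and $\varphi(\xi)=v^\top\xi$ on $R_v$.*

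*(b) If $\varphi(\xi)<\infty$ and $\xi$ lies in no $R_v$, then $\xi$ is orthogonal to an edge of $D$.*

*(c) For each bounded edge $[v,v']$ there is $\omega$ with $D(\omega)=[v,v']$. For all $\xi$ near $\omega$, we have $\emptyset\ne D(\xi)\subseteq[v,v']$.*

*(d) $D$ has $r\ge 1$ bounded edges with linearly independent directions.*

Proof: The polyhedron $D$ is pointed, and each nonempty face is $D(\xi)$ for some $\xi$. The set $R_v$ is defined by $\xi^\top(v-v')>0$ for the other vertices $v'$ and $\xi^\top\rho<0$ for the extreme rays $\rho$. This gives (a). In (b), $D(\xi)$ is a face of positive dimension, so it contains an edge. In (c), $\omega$ is negative on every extreme ray and is strictly smaller on the other vertices than on $v$ and $v'$. These strict inequalities persist near $\omega$. Finally, the graph of vertices and bounded edges of a pointed polyhedron is connected. Its edge directions therefore span all differences of vertices, which gives (d). □

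**Definition 2** *Let $S\subseteq\mathbb R^{n_1}$ be finite. A map $\sigma:S\to E$ is a* pattern *if some pair $(T,h)$ satisfies $h-Tx\in R_{\sigma(x)}$ for all $x\in S$. We write $\pi(S)$ for the number of patterns, and $\pi_T(S)$ for the number obtainable with a given matrix $T$. Both equal $1$ if $S=\emptyset$.*

**Lemma 2** *Let $|S|=J$.*

*(a) $\pi(S)\le V^J$, with equality if and only if $S$ is affinely independent.*

*(b) $\pi(S)\le\sum_{i=0}^{\Delta}\binom{M}{i}$, where $\Delta=r(n_1+1)$ and $M$ is any integer with $M\ge J\binom V2$.*

*(c) $\pi_T(S)\le\binom{J+V-1}{V-1}$.*

Proof: (a) An affine map can take arbitrary values on an affinely independent set, so in that case every map $S\to E$ is a pattern. Otherwise $S$ has disjoint subsets $S_1,S_2$ whose convex hulls meet. By Lemma 1(a), no pattern equals $v$ on $S_1$ and $v'\ne v$ on $S_2$.

(b) (This is the classical counting argument for linear classifiers; see [5].) Consider the nonzero linear forms
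$$(T,h)\mapsto(v-v')^\top(h-Tx),$$
one for each $x\in S$ and each unordered pair of distinct vertices. They depend only on the projections of $h$ and the columns of $T$ onto the $r$-dimensional span of the vertex differences. Hence they define at most $M$ hyperplanes in a space of dimension $\Delta$. Each pattern arises from an open set of pairs $(T,h)$, and so from a pair at which no form vanishes. The signs of the forms then determine the pattern. The bound follows because $M$ hyperplanes divide $\mathbb R^\Delta$ into at most $\sum_{i\le\Delta}\binom Mi$ regions.

(c) Let distinct patterns $\sigma,\sigma'$ arise from $(T,h)$ and $(T,h')$. Uniqueness of the maximizers gives
$$\sum_{x\in S}(\sigma(x)-\sigma'(x))^\top(h-Tx)>0>\sum_{x\in S}(\sigma(x)-\sigma'(x))^\top(h'-Tx).$$
Subtracting shows that $\sum_x\sigma(x)\ne\sum_x\sigma'(x)$. A pattern is therefore determined by the multiset of its $J$ values, and there are $\binom{J+V-1}{V-1}$ such multisets. □

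### 2.2 Reduction to generic instances

We call an instance *generic* if $C$ is a polytope and the following conditions hold.

- **(G1)** At each $x\in X$ with $F(x)<\infty$, at most $s$ scenarios are irregular.
- **(G2)** The finite values among the slice optima $\zeta(u):=\min_{x\in X_u}F(x)$ are distinct.

When $C$ is a polytope, $X$ is a finite union of compact slices, so these minima are attained. In what follows we keep the original value of $s$ when $C$ is made smaller. It remains an upper bound on the dimensions that define it.

**Lemma 3** *By shrinking $C$, decreasing the vectors $h^k$ and changing $c$, we can obtain a generic instance all of whose completely sufficient partitions are completely sufficient for the original instance. These changes preserve relatively complete recourse.*

Proof: We first make $C$ a polytope. For each of the finitely many partitions with $z_{\mathcal N}<z^*$, choose $x_{\mathcal N}\in X$ with $F_{\mathcal N}(x_{\mathcal N})<z^*$. Replace $C$ by the convex hull of these points and one arbitrary point of $X$. The optimal value does not decrease, and each $x_{\mathcal N}$ remains in $X$. Hence no insufficient partition becomes sufficient.

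Now let $C$ be a polytope. Fix a nonempty slice $X_u$, distinct scenarios $k_0,\dots,k_s$, and edge directions $g_0,\dots,g_s$ of $D$. The set
$$\{(g_i^\top T^{k_i}x)_{i=0}^s\mid x\in X_u\}\subseteq\mathbb R^{s+1}$$
has dimension at most $s$, whereas the map $(h^k)_{k\in N}\mapsto(g_i^\top h^{k_i})_{i=0}^s$ is onto. Thus the equations $g_i^\top(h^{k_i}-T^{k_i}x)=0$ have no common solution in $X_u$ unless $(h^k)_{k\in N}$ lies in a certain proper affine subspace. There are finitely many choices of slices, scenarios and edges. By Lemma 1(b), (G1) holds outside a finite union of proper affine subspaces, and so it holds after a suitable arbitrarily small decrease of the $h^k$.

Next, adding $\gamma$ to the costs of the integer variables adds $\gamma^\top u$ to $\zeta(u)$. This gives (G2) for all $\gamma$ outside finitely many hyperplanes. We obtain generic instances with objectives $F^t$ and data $c^t\to c$ and $h^{k,t}\to h^k$, where $h^{k,t}\le h^k$.

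Suppose that each of them has a completely sufficient partition that is insufficient for the unperturbed instance. After passing to a subsequence, this is always the same partition $\mathcal N$, and minimizers $x^t$ of $F^t$ converge to some $\bar x\in X$. Since $\varphi$ is nondecreasing, every $x\in X$ satisfies
$$F^t(x^t)\le F^t_{\mathcal N}(x)\le F_{\mathcal N}(x)+(c^t-c)^\top x.$$
Lower semicontinuity of $\varphi$ gives $F(\bar x)\le F_{\mathcal N}(x)$ for all $x\in X$. Hence $\mathcal N$ is completely sufficient for the unperturbed instance, a contradiction.

The last assertion also follows from the monotonicity of $\varphi$. □

### 2.3 Construction of the partition from a few slices

**Definition 3** *A finite nonempty set $S\subseteq\mathbb Z^p\times\mathbb R^q$ is* admissible *if the integer parts of its points are distinct, and are the vertices of a polytope that contains no other integer point.*

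Any nonempty set with distinct integer parts in $\{0,1\}^p$ is admissible. An admissible set has at most $2^p$ points, since two integer parts that are congruent modulo 2 would have an integer midpoint.

**Proposition 1** *For every instance there are a set $S\subseteq X$ with $J:=|S|\le 2^p$ and a completely sufficient partition $\mathcal N$ such that*

$$|\mathcal N|\le\pi(S)+Js+(2^p-J)(s+1). \tag{6}$$

*Under relatively complete recourse, they can be chosen so that $S$ is admissible and*

$$|\mathcal N|\le\pi(S)+Js. \tag{7}$$

*For a fixed technology matrix $T$, both statements hold with $\pi_T$ in place of $\pi$.*

Proof: By Lemma 3 we may assume that the instance is generic. Let $Z$ be the finite set of $u$ with $X_u\neq\emptyset$.

*Step 1: one partition for each slice.* For each $u\in Z$ we construct a partition $\mathcal N_u$ with

$$\min_{x\in X_u}F_{\mathcal N_u}(x)=\zeta(u). \tag{8}$$

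Suppose that $\zeta(u)<\infty$, and let $x^u$ attain it. Mark the scenarios that are irregular at $x^u$. By (G1) there are at most $s$ of them. Make each a singleton, and group the other scenarios by the cone $R_v$ that contains their residual at $x^u$. For $x$ near $x^u$, the residuals of a group stay in the same cone, as does their sum. Thus $F_{\mathcal N_u}=F$ near $x^u$. It follows that $x^u$ is a local minimizer of the convex function $F_{\mathcal N_u}$ on the convex set $X_u$. This proves (8).

Suppose that $\zeta(u)=\infty$. The convex sets $\{x\in X_u\mid\varphi(h^k-T^kx)<\infty\}$, $k\in N$, have no common point. Membership in them depends only on $(T^kx)_{k\in N}$, which ranges over a convex set of dimension at most $s$. By Helly's theorem, some $s+1$ or fewer of them have no common point. Mark these scenarios, make them singletons, and put the others together. Again (8) holds.

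*Step 2: selection of slices.* For $u\in Z$ and $u'\in\mathbb R^p$, let
$$G_u(u'):=\inf\{F_{\mathcal N_u}(u',w)\mid(u',w)\in C\}.$$
This function is convex. It satisfies $G_u(u)=\zeta(u)$ and $G_u\le\zeta$ on $Z$, and it equals $+\infty$ on $\mathbb Z^p\setminus Z$. We seek a set $U\subseteq Z$ with $|U|\le2^p$ and

$$\max_{u\in U}G_u(u')\ge z^*,\qquad\forall u'\in Z. \tag{9}$$

Doignon's theorem [7] states that if finitely many convex sets in $\mathbb R^p$ have no common integer point, then some $2^p$ or fewer of them have none. The sets $\{u'\mid G_u(u')<z^*\}$, $u\in Z$, have no common integer point, because the set indexed by $u$ misses both $u$ and $\mathbb Z^p\setminus Z$. This gives $U$ in general.

Under relatively complete recourse all $\zeta(u)$ are finite, and we choose $U$ more carefully, in the manner of [2, 3]. Let $Z_0=Z$. As long as $Z_{i-1}\ne\emptyset$, let $u_i$ minimize $\zeta$ on $Z_{i-1}$, and set
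$$Z_i:=\{u'\in Z_{i-1}\mid G_{u_i}(u')<\zeta(u_i)\}.$$
Since $u_i\notin Z_i$, the process ends with $Z_J=\emptyset$ for some $J$. Then $U=\{u_1,\dots,u_J\}$ satisfies (9). By (G2), $\zeta(u_1)<\dots<\zeta(u_J)$. Moreover,
$$G_{u_l}(u_i)<\zeta(u_l),\qquad\forall i\ne l.$$
For $i>l$ this holds because $u_i\in Z_l$. For $i<l$ it holds because $G_{u_l}(u_i)\le\zeta(u_i)<\zeta(u_l)$.

Suppose that an integer point $u'$ is a convex combination of $u_1,\dots,u_J$ with all weights less than one. Convexity gives $G_{u_l}(u')<\zeta(u_l)$ for every $l$. Then $u'\in Z_J$, which is impossible. Hence each $u_i$ is a vertex of $\operatorname{conv}U$, and $\operatorname{conv}U$ has no other integer point. In particular $J\le 2^p$.

*Step 3: counting.* Let $S:=\{x^u\mid u\in U,\ \zeta(u)<\infty\}$. Under relatively complete recourse, $S$ is admissible and $|S|=|U|$. Form $\mathcal N$ by making a singleton of each scenario marked for some $u\in U$, and grouping the other scenarios by their pattern on $S$. Then $\mathcal N$ refines or equals $\mathcal N_u$ for each $u\in U$. For $x\in X_{u'}$, (9) gives
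$$F_{\mathcal N}(x)\ge\max_{u\in U}F_{\mathcal N_u}(x)\ge\max_{u\in U}G_u(u')\ge z^*.$$
So $\mathcal N$ is completely sufficient. It has at most $|S|s+(|U|-|S|)(s+1)$ marked singletons. It has at most $\pi(S)$ other components, and at most $\pi_T(S)$ if the technology is fixed. □

**Theorem 1** *Consider any instance of* (1) *with $C$ convex and $V\ge2$. The smallest completely sufficient partition has at most*

$$V^{2^p}+2^ps \tag{10}$$

*components. With $M=2^p\binom V2$ and $\Delta=r(n_1+1)$, it also has at most*

$$\sum_{i=0}^{\Delta}\binom Mi+2^p(s+1) \tag{11}$$

*components. If the technology matrix is fixed, it has at most*

$$\binom{2^p+V-1}{V-1}+2^ps \tag{12}$$

*components, and in this case $s\le\min\{q,m_2\}$.*

Proof: The right-hand side of (6) equals $\pi(S)+(2^p-J)+2^ps$. Lemma 2(b) gives (11). The integer sequences $V^J$ and $\binom{J+V-1}{V-1}$ are strictly increasing in $J$. Adding $2^p-J$ to the $J$th term therefore gives at most the term with index $2^p$. Parts (a) and (c) of Lemma 2 now give (10) and (12). □

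For $p=0$, joint simple recourse and $C=\{x\ge0\mid Ax=b\}$ with $\operatorname{rank}A=m_1$, we have $s\le n_1-m_1$. Thus (10) implies (4).

## 3 The worst-case size of a completely sufficient partition

Fix $W$ and $d$. Let $\kappa(p,q)$ be the least integer such that every instance with $p$ integer variables, $q$ continuous variables and relatively complete recourse has a completely sufficient partition with at most $\kappa(p,q)$ components.

### 3.1 Scenarios that cannot be aggregated

Our examples have many optimal slices, each of which forces a particular dual solution. The next lemma isolates this mechanism. We write $T^k_w$ for the columns of $T^k$ that multiply $w$, and $\xi^k(x):=h^k-T^kx$.

**Lemma 4** *Let $S=\{x^1,\dots,x^J\}$, where $x^j=(u^j,w^j)$, and let $K$ be a finite set of scenarios with the following properties.*

*(i) For each $j$ and each scenario $k$ that is irregular at $x^j$, the set $D(\xi^k(x^j))$ is a bounded edge, with direction $g^{k,j}$. For fixed $j$, the vectors $(T^k_w)^\top g^{k,j}$ of these scenarios are linearly independent.*

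*(ii) The scenarios that are regular at all points of $S$ have distinct patterns.*

*Then there are affine functions $\ell_1,\dots,\ell_J$ on $\mathbb R^q$ with the following property. For a partition $\mathcal K$ of $K$, define*
$$\Psi^j_{\mathcal K}(w):=\ell_j(w)+\sum_{P\in\mathcal K}\varphi\Big(\sum_{k\in P}\xi^k(u^j,w)\Big).$$
*If $\mathcal K$ consists of singletons, then each $\Psi^j_{\mathcal K}$ is nonnegative and vanishes at $w^j$. For any other $\mathcal K$, some $\Psi^j_{\mathcal K}$ takes a negative value in every neighborhood of $w^j$.*

Proof: For each $j$, choose $\lambda^{k,j}\in D(\xi^k(x^j))$ for all $k\in K$. For regular scenarios the choice is forced. For irregular scenarios, choose pairwise distinct points in the relative interiors of their edges. Set
$$\ell_j(w):=-\sum_{k\in K}(\lambda^{k,j})^\top\xi^k(u^j,w).$$
The claim for singletons follows from (2).

Now suppose that, for every $j$, the function $\Psi^j_{\mathcal K}$ is nonnegative near $w^j$. Fix $j$. Subadditivity gives $\Psi^j_{\mathcal K}(w^j)\le0$. Hence this value is zero, and $w^j$ minimizes $\Psi^j_{\mathcal K}$.

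The sum and chain rules for subdifferentials hold for polyhedral convex functions at every point where they are finite [13, Theorems 23.8 and 23.9], and $\partial\varphi(\xi)=D(\xi)$. So there are $\mu^P\in D(\sum_{k\in P}\xi^k(x^j))$, $P\in\mathcal K$, such that

$$\sum_{P\in\mathcal K}\sum_{k\in P}(T^k_w)^\top(\lambda^{k,j}-\mu^P)=0. \tag{13}$$

The equality $\Psi^j_{\mathcal K}(w^j)=0$ can be written as
$$\sum_{P\in\mathcal K}\sum_{k\in P}\big[\varphi(\xi^k(x^j))-(\mu^P)^\top\xi^k(x^j)\big]=0.$$
Each term is nonnegative, so $\mu^P\in D(\xi^k(x^j))$ for all $k\in P$. Thus $\lambda^{k,j}-\mu^P$ is zero if $k$ is regular at $x^j$, and is a multiple of $g^{k,j}$ otherwise. By (13) and (i), all these multiples are zero.

It follows that two scenarios in the same component have the same multiplier $\lambda^{k,j}$ for every $j$. A scenario that is irregular at $x^j$ has a multiplier there that no other scenario shares, so it is a singleton. The remaining scenarios are separated by (ii). Hence $\mathcal K$ consists of singletons. □

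### 3.2 An exact formula

**Theorem 2** *For every $(W,d)$ with $V\ge2$ and all $p,q$,*

$$\kappa(p,q)=\max\{\pi(S)+q|S|\ \mid\ S\subseteq\mathbb Z^p\times\mathbb R^q\text{ admissible}\}. \tag{14}$$

*The worst case is attained with $C$ a polytope.*

Proof: The upper bound is (7). For the lower bound, fix an admissible set $S=\{x^1,\dots,x^J\}$ with $x^j=(u^j,w^j)$. For $0<\delta\le1$, let
$$C_\delta:=\operatorname{conv}S+\big(\{0\}\times[-\delta,\delta]^q\big).$$
By admissibility, its nonempty slices are $\{u^j\}\times B_j$, where $B_j=w^j+[-\delta,\delta]^q$. Since $u^j$ is a vertex, there is an affine function $b_j$ with $b_j(u^j)=0$ and $b_j(u^l)\ge1$ for $l\ne j$.

We first show how to represent a hinge function by a scenario. Fix a bounded edge $[v,v']$, a vector $\omega$ as in Lemma 1(c), and a vector $\eta$ with $(v'-v)^\top\eta=1$. For an affine function $a(x)$, the *hinge scenario of $a$* has residual $\xi(x)=L_0\omega+a(x)\eta$. We take $L_0$ so large that Lemma 1(c) applies to $\xi(x)/L_0$ for all $x\in C_1$. On $C_1$ we then have

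$$\varphi(\xi(x))=v^\top\xi(x)+\max\{a(x),0\}. \tag{15}$$

The optimal face is $\{v\}$, $[v,v']$ or $\{v'\}$ according as $a(x)$ is negative, zero or positive.

Let $K$ consist of the following scenarios.

1. For each pattern on $S$, one scenario with that pattern.
2. For each $j\le J$ and $i\le q$, the hinge scenario of $w_i-w^j_i-L_1b_j(u)$. Here $L_1$ is large enough that this function is negative at every $x^l$ with $l\neq j$.

Thus $|K|=\pi(S)+qJ$. The irregular scenarios at $x^j$ are the $q$ hinge scenarios with index $j$. Their vectors $(T^k_w)^\top(v'-v)$ are the negatives of the $q$ unit vectors. So Lemma 4 applies and provides functions $\ell_j$. The cones $R_v$ are open, so we can fix $\delta$ such that all scenarios of $K$ have finite cost on all slices. We take $C=C_\delta$.

It remains to produce the costs $\ell_j$ within model (1). Choose $\Gamma$ such that $\ell_j+\Gamma>0$ on $B_j$ for all $j$. For each $j$, add the hinge scenario of
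$$\ell_j(w)+\Gamma-L_2b_j(u),$$
where $L_2$ makes this function negative on the other slices. By (15), the total cost of these $J$ additional scenarios on slice $j$ is $\beta(x)+\ell_j(w)$, where $\beta$ is an affine function independent of $j$. Choose $c$ so that $c^\top x+\beta(x)$ is a constant $z_0$. The instance has relatively complete recourse, and $z^*=z_0$ by Lemma 4.

Let $\mathcal N$ be completely sufficient, and let $\mathcal K$ be the partition that it induces on $K$. Splitting off the $J$ additional scenarios as singletons preserves sufficiency. The resulting master objective on slice $j$ is $z_0+\Psi^j_{\mathcal K}(w)$. Hence $\Psi^j_{\mathcal K}\ge0$ on $B_j$ for every $j$. By Lemma 4, $\mathcal K$ consists of singletons, and so $|\mathcal N|\ge\pi(S)+qJ$. □

An integer translation places these examples in $\mathbb R^{n_1}_+$, as required in [14].

**Corollary 1** *For every $(W,d)$ with $V\ge 2$, we have $\kappa(p,q)=V^{2^p}+2^pq$ if and only if $p+q+1\ge2^p$. In that case the worst case occurs with binary integer variables.*

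Proof: By Theorem 2 and Lemma 2(a), equality holds exactly when there is an affinely independent admissible set of $2^p$ points. This requires $p+q+1\ge2^p$. Conversely, suppose that $q\ge2^p-p-1$. Take all $u\in\{0,1\}^p$. Attach $w=0$ to the origin and the $p$ unit vectors, and attach distinct unit vectors of $\mathbb R^q$ to the other $2^p-p-1$ points. The resulting set is admissible and affinely independent. □

In particular, $\kappa(0,q)=V+q$ and $\kappa(1,q)=V^2+2q$ for all $q$, and $\kappa(2,q)=V^4+4q$ for $q\ge1$.

### 3.3 Growth rate when there are fewer continuous variables

Let $\Theta_t$ be the number of sign vectors on $\{0,1\}^t$ of affine functions that vanish at no point of $\{0,1\}^t$. This is the number of Boolean threshold functions. Zuev's theorem [16] states that $\log_2\Theta_t=(1+o(1))t^2$ as $t\to\infty$.

**Theorem 3** *Fix $(W,d)$ with $V\ge2$. If $p\to\infty$ and $n_1=p+q=o(2^p)$, then*
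$$\log_2\kappa(p,q)=(1+o(1))\,r\,n_1\log_2\frac{2^p}{n_1}.$$
*The upper estimate also holds without relatively complete recourse, and the lower estimate holds with binary integer variables.*

Proof: Let $\Lambda:=\log_2(2^p/n_1)$, so that $\Lambda\to\infty$ and $\Lambda\le p$.

For large $p$ we have $M\ge\Delta$ in (11), so the sum there is at most $(eM/\Delta)^\Delta$. The binary logarithm of this quantity is $r(n_1+1)(\Lambda+O(1))$. The other term in (11) is at most $4^p$ for large $p$, and $p=o(n_1\Lambda)$. This proves the upper estimate.

For the lower estimate, let $t=p-r-1$, and fix a bijection $\nu:\{0,1\}^t\to\{1,\dots,2^t\}$. Let $S_0$ consist of the points $(\beta,\gamma,w)\in\{0,1\}\times\{0,1\}^t\times\mathbb R^q$ with
$$w=\beta\,\big(\nu(\gamma),\nu(\gamma)^2,\dots,\nu(\gamma)^q\big).$$
Consider affine functions of the form
$$a=a'(\gamma)+L\Big(\rho_0\beta+\sum_{i=1}^q\rho_iw_i\Big).$$
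On the points with $\beta=0$, the function $a'$ gives any of $\Theta_t$ sign vectors. Choose $\sum_{i=0}^q\rho_i\nu^i$ to be a monic polynomial with $q$ distinct roots in $\{3/2,5/2,\dots,2^t-1/2\}$. This is possible for large $p$. For large $L$, the polynomial determines the signs of $a$ on the points with $\beta=1$, and different root sets give different sign vectors. So affine functions that do not vanish on $S_0$ produce at least $\Theta_t\binom{2^t-1}{q}$ sign vectors.

Let $S:=\{e^1,\dots,e^r\}\times S_0$, where $e^1,\dots,e^r$ are the unit vectors of $\mathbb R^r$, and denote the first $r$ coordinates by $\alpha$. The integer parts $(\alpha,\beta,\gamma)$ are distinct points of $\{0,1\}^p$, so $S$ is admissible.

By Lemma 1, there are bounded edges $[v_i,v_i']$, $i\le r$, with independent directions and corresponding vectors $\omega_i$. Choose $\eta_1,\dots,\eta_r$ such that $(v_i'-v_i)^\top\eta_l$ is $1$ for $i=l$ and $0$ otherwise. Given affine functions $a_1,\dots,a_r$ that do not vanish on $S_0$, consider the residual
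$$\xi(x)=\sum_{i=1}^r\alpha_i\omega_i+\varepsilon\sum_{l=1}^ra_l(\beta,\gamma,w)\,\eta_l.$$
For small $\varepsilon>0$, its unique maximizer at a point of $S$ with $\alpha=e^i$ is $v_i'$ if $a_i>0$, and $v_i$ if $a_i<0$. The pattern thus determines all $r$ sign vectors, and
$$\log_2\pi(S)\ge r\log_2\Theta_t+r\log_2\binom{2^t-1}{q}.$$
Zuev's theorem gives $\log_2\Theta_t\ge(1-o(1))p\Lambda$. For $q\ge1$ and large $p$,
$$\log_2\binom{2^t-1}{q}\ge q\log_2\frac{2^t-1}{q}\ge q(\Lambda-r-2),$$
and for $q=0$ this logarithm is zero. Hence $\log_2\pi(S)\ge(1-o(1))rn_1\Lambda$. The construction in Theorem 2 completes the proof. □

### 3.4 Simple recourse with a fixed technology matrix

**Theorem 4** *For joint simple recourse with $m_2\ge1$ rows and a fixed technology matrix, every instance has a completely sufficient partition with at most*
$$\binom{2^p+m_2}{m_2}+2^pm_2$$
*components. For every $p$ and $m_2$, this many are needed in an instance with $p$ binary variables, $m_2+1$ continuous variables and $C$ a polytope.*

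Proof: The upper bound follows from (12). For the lower bound, write $m=m_2$ and $J=2^p$, and list the points of $\{0,1\}^p$ as $u^1,\dots,u^J$. Let $w\in\mathbb R^m$, $T(u,w)=w$, $w^j=j(1,2,\dots,m)$ and $x^j=(u^j,w^j)$. The vertices of $D$ are $v_0=0$ and the unit vectors $v_1,\dots,v_m$.

A sequence $\tau_1\ge\dots\ge\tau_m$ defines a scenario with $h_i=\tau_1+\dots+\tau_i$. For this scenario,
$$(v_i-v_{i-1})^\top(h-w^j)=\tau_i-j,$$
which is nonincreasing in $i$. If no $\tau_i$ equals $j$, the unique maximizer at $x^j$ is $v_l$, where $l=|\{i\mid\tau_i>j\}|$. If exactly one $\tau_i$ equals $j$, the optimal face is $[v_{i-1},v_i]$.

Let $K$ consist of the scenarios defined by the following sequences.

1. All nonincreasing sequences with entries in $\{1/2,3/2,\dots,J+1/2\}$. There are $\binom{J+m}{m}$ of them. Their patterns are distinct, because the numbers $|\{i\mid\tau_i>j\}|$, $j\le J$, determine the sequence.
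2. For each $j\le J$ and $i\le m$, the sequence with $\tau_i=j$, all earlier entries $J+1/2$, and all later entries $1/2$.

Exactly $m$ scenarios are irregular at $x^j$, and their edge directions $v_i-v_{i-1}$ are independent. Since $T_w$ is the identity, Lemma 4 applies and provides functions $\ell_j$.

Add a continuous variable $\theta$ that does not enter the second stage, and make $\theta$ the first-stage cost. Let
$$C=\operatorname{conv}\bigcup_{j=1}^J\{(u^j,w,\ell_j(w))\mid w\in w^j+[-1,1]^m\}.$$
The sets in this union are exactly the nonempty slices, and the master objective on slice $j$ is $\Psi^j_{\mathcal K}(w)$. By Lemma 4, $z^*=0$, and only the partition into $\binom{J+m}{m}+Jm$ singletons is completely sufficient. □

The binomial term is also the known number of regions in a generic arrangement of $2^p$ tropical hyperplanes in dimension $m_2$; see [6].

## 4 Merging with a mixed-integer first stage

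In this section $C$ is a polytope, recourse is relatively complete, and $\kappa=\kappa(p,q)$.

Complete sufficiency concerns values, and a master solution need not solve (1). For example, take $X=[0,2]$, $c=0$, $\varphi(\xi)=\max\{\xi,0\}$, and two scenarios with residuals $x-1$ and $-1$. The partition with one component is completely sufficient. The point $x=2$ solves its master problem, but $F(2)=1>z^*=0$. (The necessity part of [14, Theorem 1] must therefore be read for a master solution that also solves (1).)

We can preserve a solution as well, with no increase in the bound. Let $\operatorname{lex}(\mathcal N)$ be the lexicographically smallest vector $(F_{\mathcal N}(x),x_1,\dots,x_{n_1})$ over $x\in X$.

**Proposition 2** *Under the assumptions of this section, the components of any partition $\mathcal N$ can be merged into a partition $\mathcal N'$ with $|\mathcal N'|\le\kappa$ and $\operatorname{lex}(\mathcal N')=\operatorname{lex}(\mathcal N)$.*

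Proof: Let $c_\varepsilon=c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^{n_1})$. For any partition $\mathcal M$, the epigraph of $F_{\mathcal M}$ over $X$ is a finite union of pointed polyhedra. Comparing their finitely many vertices shows that, for all small $\varepsilon>0$, the master problem with cost $c_\varepsilon$ has value
$$\operatorname{lex}(\mathcal M)^\top(1,\varepsilon,\dots,\varepsilon^{n_1}).$$
Regard the components of $\mathcal N$ as the scenarios of an instance with cost $c_\varepsilon$. This instance has relatively complete recourse. Its scenarios can therefore be merged into at most $\kappa$ components without changing its value. Some merged partition $\mathcal N'$ works for a sequence $\varepsilon\to0$. The polynomials for $\mathcal N$ and $\mathcal N'$ then agree at infinitely many points, so their coefficients agree. □

**Algorithm 1** Refinement and merging with bounded partition size

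```
Start with the partition that has one component.
repeat
    Compute lex = (z, x) for the current partition.
    Find an optimal dual vertex at x for every scenario.
    if F(x) = z, return x and the current partition.
    Split each component according to these dual vertices.
    Merge into a smallest partition that has the same lex as the split one.
```

**Proposition 3** *Under the assumptions of this section, Algorithm 1 stops with an optimal solution of* (1) *and a completely sufficient partition of size at most $\kappa$. Every master problem that it considers has at most $V\kappa$ components.*

Proof: The size bounds follow from Proposition 2, since each component is split into at most $V$ parts. If the algorithm stops, then $z\le z^*\le F(x)=z$.

Otherwise, let $\mathcal N$ be the current partition and $\mathcal N^+$ the split one. The scenarios in a component of $\mathcal N^+$ share a maximizer at $x$, so $F_{\mathcal N^+}(x)=F(x)>z$. Also $F_{\mathcal N^+}\ge F_{\mathcal N}$ everywhere. Hence $\operatorname{lex}(\mathcal N^+)$ is lexicographically greater than $\operatorname{lex}(\mathcal N)$. Merging preserves this vector, so no partition is repeated. □

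The merging step can be carried out by enumerating the partitions of at most $V\kappa$ components. The number of candidates does not depend on $|N|$, but it may be very large. We do not claim that this step is efficient.

## 5 Expected value constrained programs

Let $Q$ and $Q_{\mathcal N}$ denote $F$ and $F_{\mathcal N}$ with $c=0$. For a budget $B\in\mathbb R$, consider

$$\bar z=\inf\{c^\top x\mid x\in X,\ Q(x)\le B\}. \tag{16}$$

Its partition-based relaxation replaces $Q$ by $Q_{\mathcal N}$.

**Proposition 4** *For $C$ convex and $V\ge2$, the bounds of Theorem 1 also hold for the smallest partition whose relaxation of* (16) *has value $\bar z$.*

Proof: Call a partition bad if its relaxation has value less than $\bar z$. If none is bad, one component suffices. Otherwise, for each bad $\mathcal N$, choose $x_{\mathcal N}\in X$ with $c^\top x_{\mathcal N}<\bar z$ and $Q_{\mathcal N}(x_{\mathcal N})\le B$. Let $X'$ be the set of mixed-integer points in the convex hull of these points.

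We have $c^\top x<\bar z$ on $X'$, and so $Q>B$ on $X'$. Compactness and lower semicontinuity give $\min_{X'}Q>B$. Theorem 1, which allows an infinite optimal value, provides a partition $\mathcal M$ of the stated size with $Q_{\mathcal M}>B$ on $X'$. If $\mathcal M$ were bad, the point $x_{\mathcal M}\in X'$ would contradict this. □

For joint simple recourse with upper bounds on the recourse variables, the dual polyhedron is $\{(\lambda,\gamma)\ge0\mid\sum_{i=1}^{m_2}\lambda_i-\gamma\le1\}$. It has $m_2+1$ vertices. Proposition 4 therefore contains the partition bound obtained from [14, Proposition 6].

## 6 Concluding remarks

Formula (14) separates two reasons why scenarios cannot be aggregated. Scenarios may need different dual vertices at one of up to $2^p$ first-stage points. In addition, each of these points may require $q$ scenarios whose multipliers are not vertices. The known bound for linear programs is the case of a single point.

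Convexity of $C$ cannot simply be dropped. Let $X=\{(t,t^2)\mid0\le t\le L\}$, with first-stage cost $(t-t^2)/2$ and recourse costs $\max\{t-k,0\}$ for $k=1,\dots,L$. The total recourse cost is the piecewise linear interpolant of $(t^2-t)/2$ at the integers. Hence $z^*=0$, and every integer $t$ is optimal. If scenarios $k$ and $k'\ge k+2$ share a component, their residuals have opposite signs at $t=k+1$, and the master objective is negative there. At least $L/2$ components are therefore needed, although $n_1=2$ and $V=2$.

Two questions remain. One is to evaluate (14) sharply when $n_1$ is a fixed fraction of $2^p$, a range that lies between Corollary 1 and Theorem 3. The other is to find a practical merging rule for integer first stages, for instance by extracting the slices of Proposition 1 from a branch-and-bound tree.

## References

[1] G. Averkov and R. Weismantel, *Transversal numbers over subsets of linear spaces*, Adv. Geom., 12 (2012), pp. 19–28.

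[2] M. Baes, T. Oertel, and R. Weismantel, *Duality for mixed-integer convex minimization*, Math. Program., 158 (2016), pp. 547–564.

[3] A. Basu, M. Conforti, G. Cornuéjols, R. Weismantel, and S. Weltge, *Optimality certificates for convex minimization and Helly numbers*, Oper. Res. Lett., 45 (2017), pp. 671–674.

[4] D. Bienstock and M. Zuckerberg, *Solving LP relaxations of large-scale precedence constrained problems*, IPCO, (2010), pp. 1–14.

[5] T.M. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electron. Comput., 14 (1965), pp. 326–334.

[6] M. Develin and B. Sturmfels, *Tropical convexity*, Doc. Math., 9 (2004), pp. 1–27.

[7] J.-P. Doignon, *Convexity in cristallographical lattices*, J. Geom., 3 (1973), pp. 71–85.

[8] D. Espinoza and E. Moreno, *A primal-dual aggregation algorithm for minimizing conditional value-at-risk in linear programs*, Comput. Optim. Appl., 59 (2014), pp. 617–638.

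[9] M. Forcier and V. Leclère, *Generalized adaptive partition-based method for two-stage stochastic linear programs: Geometric oracle and analysis*, Oper. Res. Lett., 50 (2022), pp. 452–457.

[10] H. Kothari, J. Luedtke, and L. Marshall, *Aggregated column generation for two-stage stochastic mixed-integer programs*, arXiv:2610.19181, 2026.

[11] B.S. Pay and Y. Song, *Partition-based decomposition algorithms for two-stage stochastic integer programs with continuous recourse*, Ann. Oper. Res., 284 (2020), pp. 583–604.

[12] C. Ramirez-Pico and E. Moreno, *Generalized adaptive partition-based method for two-stage stochastic programs with fixed recourse*, arXiv:2002.09743, 2020.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] Y. Song and J. Luedtke, *An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse*, SIAM J. Optim., 25 (2015), pp. 1344–1367. Statement numbers refer to the preprint of December 2, 2014.

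[15] W. van Ackooij, W. de Oliveira, and Y. Song, *Adaptive partition-based level decomposition methods for solving two-stage stochastic programs with fixed recourse*, INFORMS J. Comput., 30 (2018), pp. 57–70.

[16] Yu.A. Zuev, *Asymptotics of the logarithm of the number of threshold functions of the algebra of logic*, Soviet Math. Dokl., 39 (1989), pp. 512–513.
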